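\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dv}{d_\mathsf{v}}
\newcommand{\dc}{d_\mathsf{c}}
\newcommand{\Is}{I_\mathsf{s}}
\newcommand{\Iin}{I_\mathsf{in}}
\newcommand{\e}{\epsilon}
\newcommand{\ew}{\epsilon_\mathsf{w}}
\newcommand{\eu}{\epsilon_\mathsf{u}}
\newcommand{\pu}{p_\mathsf{u}}
\newcommand{\xm}{x^{\min}}
\newcommand{\FER}{P_\mathsf{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\der}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Rigorous Finite-Length Scaling Law for\\ Sliding Window Decoding of SC-LDPC Codes\\ With a Fixed Window and Iteration Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
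\maketitle

\begin{abstract}
We prove a finite-length scaling law for regular spatially-coupled low-density parity-check codes under sliding window decoding with a fixed window size and a fixed number of iterations per shift. Decoding fails when the fraction of unrecovered bits at some position exceeds a target, chosen between the two lowest fixed points of density evolution at the threshold. On the erasure channel, suppose that the decoder beats the threshold of the uncoupled code and spends enough iterations on the first window. As the component code length $N$ grows, the rescaled position of the first failure then behaves as the explosion time of the diffusion $\der Y=(Y^r-a)\der t+\der B$. The even integer $r$ is determined by density evolution and equals $2$ unless a certain second derivative vanishes. For chains of length of order $N^{(r-1)/(r+1)}$, the waterfall has width of order $N^{-r/(r+1)}\le N^{-2/3}$. At a gap $\delta$ to the threshold that exceeds this width by a slowly growing factor, we obtain the failure rate with its prefactor. Its exponent is proportional to $N\delta^{1+1/r}$. The same exponents hold for finite-alphabet decoders on finite-output channels, provided that density evolution has a threshold of the same type.
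\end{abstract}

\begin{IEEEkeywords}
Codes-on-graphs, finite-length scaling, saddle-node bifurcation, spatially coupled LDPC codes, window decoding.
\end{IEEEkeywords}

\section{Introduction}

Spatially-coupled low-density parity-check (SC-LDPC) codes owe their belief propagation (BP) thresholds to a decoding wave that starts at the boundary of the coupled chain~\cite{Lent10,Kude11}. A practical receiver follows this wave with a window of $W$ positions and performs $\Is$ iterations before each shift~\cite{Iyen13,Soko22}. When the number $N$ of bits per position is finite, the progress of the wave is random, and sooner or later the window leaves it behind. The result is a burst of errors~\cite{Klai18}. A designer needs to know how long the decoder runs before this happens.

For uncoupled codes on the binary erasure channel (BEC), the waterfall is described by a theorem: it is Gaussian and has width $N^{-1/2}$~\cite{Amra09,Demb08}. For coupled codes, the available scaling laws rest on models. Olmos and Urbanke~\cite{Olmo15} approximated peeling decoding by an Ornstein-Uhlenbeck process and obtained a failure rate whose exponent is proportional to $N\delta^2$, where $\delta$ is the gap to the threshold. Sokolovskii, Graell i Amat, and Br\"annstr\"om refined this law and carried it over to window decoding with unlimited iterations~\cite{Soko20}.

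In~\cite{Soko22}, the same authors limited the number of iterations and described decoding as a race between the wave and the window. They model the position of the wave by an integrated Ornstein-Uhlenbeck process with added diffusion, estimate its parameters by simulation, and solve a Fokker-Planck equation numerically. A recent survey~\cite{Qiu26} presents this as the most accurate law available. Density evolution for this decoder is studied in~\cite{Peng25}. We are not aware of a proved scaling law for it on any channel.

This paper derives the law of the race from the code ensemble, for fixed $W$ and $\Is$ and growing $N$. Failure means that the fraction of unrecovered bits at a position exceeds a suitable target. On the BEC we assume only that the decoder beats the uncoupled threshold and performs at least $W\Is$ iterations on the first window. We show that the threshold is a saddle-node bifurcation of a finite even order $r$, and that the position of the first failure is governed by a one-dimensional diffusion with drift $y^r-a$. No parameter has to be simulated. If $r=2$, the waterfall has width $N^{-2/3}$ for chains of length $N^{1/3}$, and slightly below the waterfall the frame error rate (FER) over $L$ positions is
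\begin{equation}
1-\exp\left(-L\,\frac{\sqrt{b\delta}}{\pi}\exp\left(-\frac{8N\delta^{3/2}}{3\sigma^2\sqrt b}\right)\right)+o(1)\,,
\label{eq:intro}
\end{equation}
where $b$ and $\sigma$ are computed from the fixed point of density evolution. Whatever the value of $r$, the power of $\delta$ in the exponent is at most $3/2$, so the form $N\delta^2$ does not apply. The exponents carry over to quantized decoders on other channels under a hypothesis that concerns ordinary density evolution alone.

The limit on the number of iterations is what makes a proof possible. Each edge carries a bounded number of messages during its life, so the graph remains random after all past messages have been revealed. As a consequence, the expected state of the decoder a few shifts ahead follows density evolution up to martingale noise and a bias of order $1/N$, however long the decoder has been running.

Several ingredients are known. Conditioning a random graph on the past of a decoder goes back to the analysis of peeling~\cite{Luby01} and has an analogue for dense graphs~\cite{Baya11}. Our tree and concentration estimates are conditional versions of those in~\cite{Rich01}. Diffusion limits near bifurcations are studied in~\cite{Foxa21}, and the power $3/2$ near a saddle-node is familiar in physics~\cite{Assa10}. For $r=2$ the limiting diffusion is the one analyzed in~\cite{McKe94,Alle14}. Our contribution is to show that the window decoder obeys such a law, with error bounds that remain valid on chains of length $\exp(N^\gamma)$ for a small $\gamma>0$.

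\section{Preliminaries}
\label{sec:prelim}

We use the unterminated semi-structured ensemble of~\cite{Olmo15,Soko22} with degrees $\dc>\dv\ge3$. Each position $i\ge0$ holds $N$ variable nodes (VNs) and $N\dv/\dc$ check nodes (CNs). A VN at position $i$ has one socket in each of the permutation blocks $i,\dots,i+\dv-1$. Block $j$ is a uniformly random matching between its $N\dv$ VN sockets and the sockets of the CNs at position $j$. The blocks are independent. Known dummy VNs at negative positions fill the missing sockets of the first blocks.

Decoding proceeds in \emph{stages}. In stage $n\ge0$ the positions $n,\dots,n+W-1$ are \emph{active}, where $W\ge\dv$. Stage $0$ has $\Iin$ iterations and every later stage has $\Is$. An iteration consists of two half-iterations: the active CNs update their messages, and then the active VNs do. Inactive nodes repeat their last messages. Before its first update a node sends a fixed idle symbol, and dummy VNs always send a fixed symbol. The bits at position $n$ are decided at the end of stage $n$.

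We assume that the all-zero codeword is sent, which is no restriction for symmetric channels and decoders. Each VN receives an independent \emph{label}, its channel output, from a law $\mu_\e$ on a finite set. The probabilities are positive and smooth in the channel parameter $\e$. In a \emph{finite-alphabet decoder}, messages belong to a finite set. The message sent on a socket is a fixed symmetric function of the current messages received on the other sockets and, at a VN, also depends on the label. A decision is a function of the label and of all current incoming messages. BP on the BEC with erasure probability $\e$ is such a decoder, with the erasure as the idle symbol.

Let $\hat\rho_n$ be the fraction of bits at position $n$ that are not correctly recovered. For a target $\theta$, define the position of the first failure and the FER over $L$ positions by
\begin{equation}
T=\min\{n:\hat\rho_n>\theta\}\,,\qquad \FER^{(L)}=\Pr\{T<L\}\,.
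\end{equation}
This follows the use of a target erasure probability in~\cite{Iyen13} and differs from~\cite{Soko22}, where every bit must be recovered. A target is needed when $N\to\infty$ with $W$ and $\Is$ fixed, because a positive fraction of the bits then stays erased (Lemma~\ref{lem:steady}). On the BEC, $\FER^{(L)}$ is the usual FER if an outer decoder at each position fills up to $\theta N$ erasures.

Below, $C$ and the constants in $O(\cdot)$ may depend on the degrees, the decoder, the channel family, and $\theta$. They do not depend on $N$, $L$, the stage, or $\e$ near the threshold.

\subsection{Density Evolution in the Frame of the Window}

Let $Q_n$ list the laws of the messages sent from the CN positions $n,\dots,n+W-1$ at the end of stage $n$, as given by density evolution. The VN messages that matter in the next stage are determined by the \emph{state} $x_n=(Q_n,Q_{n-1},\dots,Q_{n-\dv+2})$. Hence, for $n\ge\dv-2$,
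\begin{equation}
x_{n+1}=\Phi_\e(x_n)\,,\qquad \rho_n=\rho_\e(x_n)\,,
\label{eq:de}
\end{equation}
where the \emph{residual} $\rho_n$ is the limit of $\hat\rho_n$ as $N\to\infty$. The maps $\Phi_\e$ and $\rho_\e$ are polynomial in the state and in the label law. We regard them as maps on the affine hull of the set of states. The step from $x_n$ to $x_{n+1}$ uses the label laws at positions $n-\dv+2,\dots,n+W$. We write $\hat x_n$ for the empirical counterpart of $x_n$.

On the BEC, let $q_j^{(\ell)}$ be the erasure probability of the messages from CN position $j$ after iteration $\ell$, and let $p_{i,j}^{(\ell)}$ be that of the messages from VN position $i$ to CN position $j$. Active positions are updated by
\begin{equation}
q_j^{(\ell)}=1-\big(1-\bar p_j^{(\ell-1)}\big)^{\dc-1},\qquad
p_{i,j}^{(\ell)}=\e\!\!\prod_{\substack{i\le j'<i+\dv\\ j'\ne j}}\!\! q_{j'}^{(\ell)},\qquad\text{where }
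\bar p_j=\frac1{\dv}\sum_{k=0}^{\dv-1}p_{j-k,j}\,.
\label{eq:bec}
\end{equation}
The initial values are $1$, except that $p_{i,j}=0$ for $i<0$. A state is now a point of a unit cube, and~\eqref{eq:de} holds for all $n\ge0$ if we set $Q_n=0$ for $n<0$. The residual is $\e$ times the product of the first $\dv$ entries of $Q_n$.

\subsection{The Threshold of the Window Decoder}

On the BEC, $\Phi_\e(x)$ is nondecreasing in $x$ and $\e$. It therefore has a smallest fixed point $\xm(\e)=\lim_n\Phi_\e^n(0)$, which is nondecreasing and left-continuous in $\e$. Let $p_\infty(\e)$ be the value of $\bar p_j$ that the window leaves behind at this fixed point.

The uncoupled recursion is $p\mapsto f_\e(p)=\e p/H(p)$ with $H(p)=p\,(1-(1-p)^{\dc-1})^{1-\dv}$. Since
\[
\frac{pH'(p)}{H(p)}=1-\frac{(\dv-1)(\dc-1)}{\sum_{k=0}^{\dc-2}(1-p)^{-k}}
\]
increases from $2-\dv$ to $1$, the function $H$ decreases up to a unique minimizer $\pu$ and increases afterwards. The uncoupled BP threshold is $\eu=H(\pu)$. For $\e>\eu$ the uncoupled decoder stops above $\pu$, and only a decoding wave can bring the erasure probability below that level. Accordingly, the threshold of the window decoder on the BEC is
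\begin{equation}
\ew=\sup\{\e\in(0,1):p_\infty(\e)<\pu\}\,.
\label{eq:ew}
\end{equation}

The following definition applies to any finite-alphabet decoder.

\begin{definition}
\label{def:fold}
A parameter $\ew$ is a \emph{fold of order $r$ with target $\theta$} if $\Phi_{\ew}$ has a fixed point $x^*$ with the following properties.
\begin{itemize}
\item[(F1)] The Jacobian $J$ at $x^*$ has the algebraically simple eigenvalue $1$, and its other eigenvalues have modulus less than $1$. The corresponding left and right eigenvectors $\psi$ and $v$ can be normalized so that $\psi\,\partial_\e\Phi_{\ew}(x^*)=1$ and $\psi v=1$.
\item[(F2)] By (F1) and the implicit function theorem, the fixed points near $(x^*,\ew)$ form a smooth curve $(x(u),\e(u))$, parametrized by $u=\psi(x(u)-x^*)$, with $x'(0)=v$ and $\e'(0)=0$. We require that, for some $b>0$ and an even integer $r\ge2$,
\begin{equation}
\e(u)=\ew-bu^r+O(|u|^{r+1})\,.
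\label{eq:curve}
\end{equation}
\item[(F3)] At $\e=\ew$, density evolution satisfies $x_n\to x^*$, $\limsup_n|x_n-x^*|^{1/n}=1$, and $\sup_n\rho_n<\theta$.
\item[(F4)] If a state $x\ne x^*$ is close enough to $x^*$ and the direction of $x-x^*$ is close enough to that of $v$, then $\rho_{\ew}(\Phi_{\ew}^k(x))>\theta$ for some $k$.
\end{itemize}
\end{definition}

The coordinate $u$ can be read as the lag of the wave within the window, and $\e(u)$ as the channel parameter at which a wave with this lag keeps pace with the window.

\subsection{The Limiting Diffusion: Necessary Background}

For an even $r\ge2$ and a real $a$, consider
\begin{equation}
\der Y_t=(Y_t^r-a)\,\der t+\der B_t\,,\qquad Y_0=-\infty\,,
\label{eq:sde}
\end{equation}
where $B$ is a standard Wiener process. The point $-\infty$ is an entrance boundary, and $Y$ reaches $+\infty$ at a finite time $\zeta_a$. We write
\[
F_r(a,\lambda)=\Pr\{\zeta_a\le\lambda\}\,.
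\]
This function is nonincreasing in $a$. With $V(y)=ay-y^{r+1}/(r+1)$, the standard formula for mean passage times gives
\begin{equation}
\E\zeta_a=2\iint_{y<z}\mathrm{e}^{2V(z)-2V(y)}\,\der y\,\der z\,.
\label{eq:mean}
\end{equation}
For $r=2$, this is~\cite[Eq.~(3.8)]{Alle14}
\[
\E\zeta_a=\sqrt{2\pi}\int_0^\infty \mathrm{e}^{2as-s^3/6}\frac{\der s}{\sqrt s}
=2^{1/3}\pi^2\left(\mathrm{Ai}^2(2^{2/3}a)+\mathrm{Bi}^2(2^{2/3}a)\right).
\]

\section{General Form of the Scaling Laws}
\label{sec:laws}

Given a fold and a noise level $\sigma>0$, put $\delta=\ew-\e$ and
\begin{equation}
\kappa=\left(\frac{\sigma^2}{bN}\right)^{\frac1{r+1}},\qquad h=b\kappa^{r-1},\qquad a=\frac{\delta}{b\kappa^r}\,,\qquad\lambda=hL\,.
\label{eq:scales}
\end{equation}
Fix $0<\gamma<1/(12(r+1)^2)$, and let $R=N^\gamma$ and $\eta=1/R$. On the BEC, let $\rho^*$ be the residual of $\xm(\ew)$, and let $\rho^+$ be the smallest residual among the other fixed points of $\Phi_{\ew}$ in the unit cube.

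\begin{theorem}[BEC]
\label{thm:bec}
Consider BP on the BEC with fixed $W$, $\Is$, and $\Iin\ge W\Is$. Suppose that $\ew>\eu$, which is the case whenever $W$ and $\Is$ exceed constants that depend only on $(\dv,\dc)$. Then $\rho^*<\rho^+$. Fix $\theta\in(\rho^*,\rho^+)$.
\begin{enumerate}
\item The threshold $\ew$ is a fold of some finite even order $r$ with target $\theta$.
\item Let $\sigma^2$ be given by~\eqref{eq:sigma} below. It satisfies $\sigma^2\ge\ew(1-\ew)$. For all large $N$, all $\e$ with $|a|\le R$, and all $L\le\mathrm{e}^R$,
\begin{equation}
F_r\big(a+\eta,(1-\eta)\lambda-\eta\big)-\mathrm{e}^{-R}\le\FER^{(L)}\le F_r\big(a-\eta,(1+\eta)\lambda+\eta\big)+\mathrm{e}^{-R}.
\label{eq:main}
\end{equation}
\end{enumerate}
The parameters $\ew$, $r$, $b$, and $\sigma$ depend only on $(\dv,\dc,W,\Is)$.
\end{theorem}

\begin{theorem}[Other channels and decoders]
\label{thm:general}
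Consider a fixed finite-alphabet decoder whose density evolution has a fold of order $r$ with target $\theta$ at $\ew$. Set $\sigma=1$ in~\eqref{eq:scales}. There is a constant $D\ge1$ such that, for all large $N$, $|a|\le R$, and $L\le\mathrm{e}^R$,
\begin{equation}
F_r\big(\max\{Da,a/D\}+\eta,\ \lambda/D-\eta\big)-\mathrm{e}^{-R}\le\FER^{(L)}\le F_r\big(\min\{Da,a/D\}-\eta,\ D\lambda+\eta\big)+\mathrm{e}^{-R}.
\label{eq:general}
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor}
Let $N\to\infty$ in the setting of Theorem~\ref{thm:bec}.
\begin{enumerate}
\item If $a\to a_0\in\mathbb R$ and $\lambda\to\lambda_0\in(0,\infty)$, then $\FER^{(L)}\to F_r(a_0,\lambda_0)$. The limit decreases continuously from $1$ to $0$ as $a_0$ runs over $\mathbb R$.
\item If $a\to\infty$ and $a\le\sqrt R$, then $\sup_L|\FER^{(L)}-(1-\mathrm{e}^{-\Lambda L})|\to0$, where
\begin{equation}
\Lambda=\frac{r}{2\pi}\,b^{1/r}\delta^{1-1/r}\exp\left(-\frac{4r}{r+1}\cdot\frac{N\delta^{1+1/r}}{\sigma^2b^{1/r}}\right).
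\label{eq:rate}
\end{equation}
\end{enumerate}
In the setting of Theorem~\ref{thm:general}, $hT$ stays away from $0$ and $\infty$ in probability when $a$ is bounded. In the regime of part 2, the ratio $\ln(hT)/(N\delta^{1+1/r})$ lies between two positive constants with probability tending to $1$.
\end{corollary}

For $r=2$, part 2 is~\eqref{eq:intro}. In part 1 the width $N^{-r/(r+1)}$ is of order $(NL)^{-1/2}$. Thus the lag of the wave averages the noise over the whole frame, although the decoder sees only $W$ positions at a time.

The next three sections prove these results. Section~\ref{sec:steady} establishes the fold on the BEC, Section~\ref{sec:noise} relates the finite-length decoder to density evolution, and Section~\ref{sec:race} compares the resulting process with~\eqref{eq:sde}.

\section{The Steady State at the Threshold}
\label{sec:steady}

This section concerns the BEC with $\Iin\ge W\Is$. Number the iterations so that stage $n$ ends at $\ell=(n+W)\Is$. A position $j\ge W$ is then active exactly when
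\begin{equation}
j\Is<\ell\le(j+W)\Is\,.
\label{eq:active}
\end{equation}
A position $0\le j<W$ is active at these times and possibly earlier. The fixed point $\xm(\e)$ generates a solution of~\eqref{eq:bec} on all $j,\ell\in\mathbb Z$ with the schedule~\eqref{eq:active}, invariant under $(j,\ell)\mapsto(j+1,\ell+\Is)$. We call it the \emph{steady state}. A quantity \emph{drops} at $\ell$ if its value after iteration $\ell$ is strictly smaller than before.

\begin{lemma}
\label{lem:steady}
Let $0<\e<1$. Density evolution lies below the steady state, and $x_n\to\xm(\e)$. In the steady state, all erasure probabilities are positive and nonincreasing in $\ell$. Moreover, $q_j$ drops whenever $j$ is active, and $\bar p_j$ drops whenever one of $j-\dv+1,\dots,j$ is active.
\end{lemma}

\begin{IEEEproof}
The comparison follows by induction on $\ell$. The updates are monotone, and the actual schedule differs from~\eqref{eq:active} only by updates of values that still equal $1$ in the steady state. Hence $\Phi_\e^n(0)\le x_n\le\xm(\e)$, which gives convergence. The actual values are nonincreasing in $\ell$, again by induction, and so is their limit.

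Next, $q_j^{(\ell)}>0$ if $p_{j,j}^{(\ell-1)}>0$. For an active $j$, the latter is either $1$ or a positive multiple of a product of values $q_{j'}^{(\ell-1)}$ with $j'>j$. Positivity follows by induction on $\ell-j\Is$.

The value $q_j$ drops at $j\Is+1$, because position $j-1$ has already been updated. It drops at $j\Is+2$, because $p_{j,j}$ drops at $j\Is+1$. While $j-1$ is active, its VNs pass a drop of either of $q_{j-1},q_j$ to the other one in the next iteration, provided that the latter is then active. So $q_j$ drops for $j\Is<\ell\le(j-1+W)\Is+1$, and $q_{j-1}$ drops for $j\Is+2\le\ell\le(j-1+W)\Is$. After replacing $j$ by $j+1$ in the second range, the two ranges cover~\eqref{eq:active}. Finally, $p_{i,j}$ contains the factor $q_i$ for $i<j$, and $p_{j,j}$ contains $q_{j+1}$. This gives the claim for $\bar p_j$.
\end{IEEEproof}

\subsection{The Threshold Is a Discontinuity}

\begin{lemma}
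\label{lem:jump}
We have $\ew\le\dv/\dc<1$. If $W$ and $\Is$ are large enough, then $\ew>\eu$. If $\ew>\eu$, then $\xm$ is not right-continuous at $\ew$.
\end{lemma}

\begin{IEEEproof}
In the steady state, every $\bar p_j^{(\ell)}$ is at least $p_\infty$. By~\eqref{eq:bec}, $p_\infty\ge f_\e(p_\infty)$, that is,
\begin{equation}
H(p_\infty(\e))\ge\e\,.
\label{eq:forbidden}
\end{equation}
Let $\e'<\e<\ew$. Then $p_\infty(\e')\le p_\infty(\e)<\pu$, so $f_{\e'}(p)\le(\e'/\e)p$ for $p\le p_\infty(\e')$. At erasure probability $\e'$, follow the window decoder by $k$ further iterations on a long stretch of the chain. As $N\to\infty$, the fraction of erased bits away from the right end of the stretch is at most $(\e'/\e)^k$. Since a CN recovers at most one bit, $\e'\le\dv/\dc$. This proves the first claim.

If $\xm$ were continuous at $\ew$, then~\eqref{eq:ew} would give $p_\infty(\ew)=\pu$, and~\eqref{eq:forbidden} would give $\eu\ge\ew$. This proves the third claim.

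For the second, choose $0<\alpha<\pu/2$ with $f_1(2\alpha)<\alpha$, which is possible because $\dv\ge3$. Freeze the messages from VN positions $i<n$ at $\alpha$, start all others at $1$, and update all positions $i\ge n$ with $\e=\eu$. The inequality of arithmetic and geometric means and $f_{\eu}(p)\le p$ give
\[
p_{i,j}^{(\ell)}\le\frac1{\dv-1}\sum_{j'}f_{\eu}\big(\bar p_{j'}^{(\ell-1)}\big)\le\frac1{\dv-1}\sum_{j'}\bar p_{j'}^{(\ell-1)}\,,
\]
with $j'$ ranging as in~\eqref{eq:bec}. Consider the walk that moves from CN position $j$ to a uniform neighboring VN position $i$ and then to a uniform $j'$, and stops when $i<n$. The value $\bar p_j^{(\ell)}$ is at most $\alpha$ plus the probability that the walk survives $\ell$ steps. The walk is symmetric and nondegenerate, so it stops almost surely. Hence there is an $I_0$ such that all messages from position $n$ are at most $f_{\eu}(2\alpha)<\alpha$ after $I_0$ iterations.

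This computation involves only a finite number $W_0$ of positions, and by continuity the messages remain below $\alpha$ at some $\e_0>\eu$. For $W\ge W_0$ and $\Is\ge I_0$, apply it to the last $I_0$ iterations of each stage. By monotonicity and induction on $n$, all frozen messages are at most $\alpha$. Thus $p_\infty(\e_0)<\pu$.
\end{IEEEproof}

\subsection{The Discontinuity Is a Fold}

We now prove part 1 of Theorem~\ref{thm:bec} and the inequality $\rho^*<\rho^+$. Let $x^*=\xm(\ew)$. By Lemma~\ref{lem:steady}, it lies in the interior of the cube.

\subsubsection{Condition (F1)}
The matrix $J$ is nonnegative. Let $J_0=\partial Q_{n+1}/\partial Q_n$, with indices $0,\dots,W-1$. Suppose that $1\le|j-j'|\le2$, that $j'$ is active at $\ell$, and that $j$ is active at $\ell+1$. Then $q_j^{(\ell+1)}$ has a positive derivative with respect to $q_{j'}^{(\ell)}$, through the VNs at position $\min\{j,j'\}$. So the entry of $J_0$ that leads from $k$ to $k'$ is positive if some walk of $\Is$ steps of size $1$ or $2$ goes from $n+k$ to $n+1+k'$ and stays in $\{n+1,\dots,n+W\}$ after its start.

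Three consecutive positions form a triangle, in which distinct vertices are joined by walks of every positive length. The required walk therefore exists for all admissible $k'\in\{k,k+1,k-2\}$. (For $k=0$, the first step enters the triangle $\{n+1,n+2,n+3\}$.) Hence $J_0$ is irreducible and has a positive diagonal.

The remaining coordinates of the state are delayed copies of $Q_n$. The graph of $J$ thus has a single strongly connected component with cycles. This component is aperiodic, contains the coordinates of $Q_n$, and leads to all coordinates. By the Perron-Frobenius theorem, the spectral radius of $J$ is a simple eigenvalue that strictly dominates the others. Its eigenvectors satisfy $v>0$ and $\psi\ge0$, with $\psi$ positive on the coordinates of $Q_n$.

If the spectral radius exceeded $1$, we would have $\Phi_{\ew}(x^*-sv)\le x^*-sv$ for small $s>0$, which yields a fixed point below $x^*$. If it were less than $1$, the implicit function theorem would give fixed points that tend to $x^*$ as $\e\downarrow\ew$. Since $\xm(\e)$ lies between $x^*$ and these points, this contradicts Lemma~\ref{lem:jump}. So it equals $1$. Finally, $\partial_\e\Phi$ is nonnegative, and it is positive on the first block, so $\psi\,\partial_\e\Phi>0$.

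\subsubsection{Condition (F2)}
The curve $(x(u),\e(u))$ is analytic. By the argument just given, $\e(u)\le\ew$ near $u=0$. The function $\e(u)$ is not constant, since otherwise $x(u)$ with $u<0$ would be a fixed point of $\Phi_{\ew}$ below $x^*$. Its first nonconstant Taylor term therefore has even degree and a negative coefficient.

\subsubsection{Condition (F3)}
For any state $x$, write $\Phi_{\ew}(x)-x^*=\bar J(x-x^*)$, where $\bar J$ is the average of the Jacobian over the segment from $x^*$ to $x$. The Jacobian is continuous and nonnegative, so entrywise
\begin{equation}
\bar J\ge c(x)J\,,\qquad\text{with } c(x)>0\text{ and }c(x)\to1\text{ as }x\to x^*.
\label{eq:Jbar}
\end{equation}
By Lemma~\ref{lem:steady}, $x_n\le x^*$ and $x_n\to x^*$, so $\rho_n\le\rho^*<\theta$. The first entry of $Q_0$ is strictly below its steady-state value because of the dummy VNs, so $\psi(x^*-x_0)>0$. By~\eqref{eq:Jbar}, $\psi(x^*-x_{n+1})\ge c(x_n)\psi(x^*-x_n)$. The convergence is therefore slower than exponential.

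\subsubsection{Condition (F4)}
Since $v>0$, a state $x$ as in (F4) satisfies $x\ge x(u)>x^*$ for some small $u>0$. As $\e(u)<\ew$, we have $\Phi_{\ew}(x(u))\ge x(u)$. The orbit of $x(u)$ thus increases to a fixed point other than $x^*$, whose residual is at least $\rho^+>\theta$. The orbit of $x$ lies above it.

In particular, other fixed points exist. They form a compact set, because $x^*$ is isolated by (F2). Any such point $x$ satisfies $x\ge x^*$ and has equal blocks. By~\eqref{eq:Jbar} and the irreducibility of $J_0$, it exceeds $x^*$ in every coordinate. Hence $\rho^+>\rho^*$.\hfill\IEEEQED

\section{Finite-Length Scaling: The Decoder as Noisy Density Evolution}
\label{sec:noise}

Except in Section~\ref{sse:variance}, we now allow any finite-alphabet decoder with a fold. Put $\omega=R/\sqrt N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-R^2/C)$ for large $N$. An intersection of $\exp(O(R))$ such events also holds w.o.p.

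\subsection{Conditioning on the Past Messages}

The \emph{record} of a socket is the pair of message sequences that have traveled along its edge, one in each direction. Its \emph{class} consists of its block and its record. The \emph{type} of a node consists of its position, the records of its sockets, and its label if that has been revealed. A node is updated a bounded number of times, so each position has a bounded number of types and classes.

\begin{lemma}
\label{lem:uniform}
Condition on the types of all nodes after some half-iteration, with the labels revealed up to a fixed position at or beyond the right end of the window. Then the sockets of each class are matched uniformly at random. These matchings and the unrevealed labels are independent.
\end{lemma}

\begin{IEEEproof}
The two ends of an edge have the same class. Conversely, take any matchings that preserve classes and run the decoder with the revealed labels. By induction on the half-iterations, every node sends, and hence receives, the recorded messages. The conditioning thus fixes the revealed labels, requires the matchings to preserve classes, and imposes nothing else.
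\end{IEEEproof}

Let $m=W+2\dv$. Let $\F_n$ be generated by the types of all nodes at the end of stage $n$, with the labels revealed up to position $n+2m$.

Given $\F_n$, build a random tree as follows. The root copies the type of a uniform VN or CN at a given position. Each free socket is joined to a copy of a uniform opposite socket of its class, together with a copy of the node that owns that socket. All choices are independent, and unrevealed labels are drawn from $\mu_\e$. Decoding is then continued on the tree.

\begin{lemma}
\label{lem:tree}
Fix $k$. Let $S$ be the fraction of the VNs or CNs at a given position that have a given type at the end of stage $n+k$. Uniformly over the outcomes of $\F_n$,
\[
\Pr\big\{|S-\E[S\mid\F_n]|>s/\sqrt N\ \big|\ \F_n\big\}\le2\mathrm{e}^{-s^2/C},
\]
and $\E[S\mid\F_n]$ is within $O(1/N)$ of the probability that the root of the tree acquires this type. The same holds if the labels of a further position are revealed.
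\end{lemma}

\begin{IEEEproof}
The new type of a node is determined by a neighborhood of bounded depth. So $S$ depends on $O(N)$ edges and labels, and it changes by $O(1/N)$ if a label is changed or two edges of a class are switched. Lemma~\ref{lem:uniform} and Azuma's inequality give the tail bound.

Explore the neighborhood of a uniform root in the graph one socket at a time. The exploration can be coupled with the tree until the tree selects a node that has already been visited. At a socket whose class $c$ has $N_c$ edges, this has probability at most $C/N_c$. The class may be small, but then it is rarely met. Indeed, the degrees are bounded and the root is uniform, so the neighborhood meets class $c$ with probability at most $CN_c/N$. Multiplying the two bounds and summing over the boundedly many steps and classes gives $O(1/N)$.
\end{IEEEproof}

Call a position \emph{fresh} if it is at least $n+W+\dv-1$. Only idle symbols have crossed a fresh block, so all its sockets form one class. The subtrees behind the sockets of a fresh node are therefore independent of each other and of its label. The messages arriving at a socket are functions of the subtree behind it, because the update rules are extrinsic. Consequently, a fresh node of the tree receives independent message sequences, each distributed as the sequence sent by a uniform opposite socket of the same block.

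Let $x_{n'|n}$ be the counterpart of $\hat x_{n'}$ computed on the tree. We have shown that for $n'\ge n+m$, \emph{the state $x_{n'+1|n}$ follows from $x_{n'|n}$ by one step of density evolution}. This step uses the empirical label law $\hat\mu_i$ at revealed positions $i$ and $\mu_\e$ elsewhere. For $n'\ge n+3m$, no revealed position is involved.

\subsection{The Forecast Process}

We track the decoder through the forecast
\begin{equation}
X_n=\E[\hat x_{n+3m}\mid\F_n]\,.
\end{equation}
For $n\ge4m$, put $\Delta_n=\omega+|\delta|+\max_{0\le k\le4m}|X_{n-k}-x^*|$. Let $\mathcal I$ be the Fisher information of $\mu_\e$ at $\ew$.

\begin{lemma}
\label{lem:forecast}
The forecast has the following properties.
\begin{enumerate}
\item $\E[X_{n+1}\mid\F_n]=\Phi_\e(X_n)+O(1/N)$, and $\Pr\{|X_{n+1}-\Phi_\e(X_n)|>s/\sqrt N\mid\F_n\}\le C\mathrm{e}^{-s^2/C}$.
\item W.o.p., $|\hat\rho_{n+3m}-\rho_\e(X_n)|\le\omega$. For each fixed $n$, w.o.p., $|X_n-x_{n+3m}|\le\omega$ and $|\hat\rho_n-\rho_n|\le\omega$.
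\item For $n\ge4m$, w.o.p., $N\Var[\psi X_{n+1}\mid\F_n]\ge1/\mathcal I-C\Delta_n$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Up to $O(1/N)$, we have $X_n=x_{n+3m|n}$ and $\E[X_{n+1}\mid\F_n]=x_{n+3m+1|n}=\Phi_\e(x_{n+3m|n})$. Further, $X_{n+1}$ is a conditional expectation of $\hat x_{n+3m+1}$, and by Jensen's inequality it inherits the sub-Gaussian bound of Lemma~\ref{lem:tree}. This proves part 1. The first claim of part 2 follows from Lemma~\ref{lem:tree} in the same way. The second is the usual concentration around density evolution after a bounded number of iterations~\cite{Rich01}.

For part 3, let $i=n+2m+1$ be the position whose labels are revealed next. The variance in question is at least that of the conditional mean of $\psi X_{n+1}$ given $\F_n$ and these labels. Up to $O(1/N)$, this mean is a polynomial in $\hat\mu_i$. It is obtained by running density evolution from $x_{n+m|n}$, which does not depend on the labels at $i$.

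W.o.p., $x_{n+m|n}$ is within $\omega$ of $X_{n-2m}$, and the other empirical label laws involved are within $\omega$ of $\mu_\e$. The gradient of the polynomial at $\mu_\e$ is then $\phi+O(\Delta_n)$, where $\phi$ is the gradient along the constant orbit $x^*$ at $\ew$. During the run, $i$ occupies each relative position that enters $\Phi$ exactly once. Since $\psi J=\psi$,
\[
\sum_y\phi(y)\,\partial_\e\mu_{\ew}(y)=\psi\,\partial_\e\Phi_{\ew}(x^*)=1\,.
\]
By the Cauchy-Schwarz inequality, the variance of $\phi$ under $\mu_{\ew}$ is at least $1/\mathcal I$. The claim follows because $\hat\mu_i$ is the empirical law of $N$ independent labels.
\end{IEEEproof}

\subsection{The Noise Level on the BEC}
\label{sse:variance}

Let $Z$ be the vector of type counts, divided by $N$, of the VNs at positions $n-\dv+2,\dots,n+4m$ and the CNs at positions $n+1,\dots,n+4m$. No other node affects $\hat x_{n+3m+1}$ after stage $n$. The vector $Z$ changes randomly when the labels of a position are revealed and during a half-iteration.

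In a half-iteration, the new messages are functions of the types of the senders. Let class $c$ have $Nz_c$ edges, and let $\pi_c$ be the empirical law of its new messages. By Lemma~\ref{lem:uniform}, the receiving sockets of the class draw these messages without replacement. If $z_c$ is bounded away from zero, then $k$ given sockets receive $s_1,\dots,s_k$ with probability
\begin{equation}
\prod_{i}\pi_c(s_i)+\frac1{Nz_c}\sum_{i<j}\pi_c(s_i)\big(\pi_c(s_j)-\mathbf 1\{s_i=s_j\}\big)\prod_{l\ne i,j}\pi_c(s_l)+O(N^{-2})\,.
\label{eq:hyper}
\end{equation}
Let $Z'(\tau,\boldsymbol s)$ be the normalized number of nodes of type $\tau$ that receive the vector $\boldsymbol s$. If the sockets of $\tau$ have classes $c_1,c_2,\dots$, its mean is $Z(\tau)\prod_i\pi_{c_i}(s_i)+O(1/N)$. We call the leading term the \emph{mean map}.

Now apply~\eqref{eq:hyper} to pairs of nodes. For any weights $\phi$, the variance of $\sum\phi(\tau,\boldsymbol s)Z'(\tau,\boldsymbol s)$ equals $\mathcal V(Z,\phi)/N+O(N^{-2})$, where
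\begin{equation}
\mathcal V(Z,\phi)=\sum_\tau Z(\tau)\Var\phi(\tau,\boldsymbol S)-\sum_cz_c\Var_{\pi_c}\bar\phi_c\,,\qquad
\bar\phi_c(s)=\frac1{z_c}\sum_{\tau,\,i:\,c_i=c}Z(\tau)\,\E[\phi(\tau,\boldsymbol S)\mid S_i=s]\,.
\label{eq:V}
\end{equation}
Here $\boldsymbol S$ has independent entries $S_i\sim\pi_{c_i}$.

On the BEC, a message sequence consists of erasures followed by known values, and it can switch only while its sender is active. Its law is thus determined by the erasure probabilities. The steady state at $\ew$ therefore defines, at each half-iteration, a type vector in which every node receives independent sequences.

In this vector, the sequence sent on a socket is independent of the sequence received on it. The mean map consequently carries each steady-state type vector to the next one. Also, $z_c$ is $\dv$ times the product of the probabilities of the two sequences in the record of $c$. By Lemma~\ref{lem:steady}, it is positive for every class that can occur. Hence the mean maps are smooth near the steady state.

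Stage $n+1$ consists of the revelation of one position, to which we give the index $0$, and of the half-iterations $1,\dots,2\Is$. Regard $\psi\hat x_{n+3m+1}$ as a function of the outcome of operation $k$ by replacing all later operations by their mean maps. Let $\phi_k$ be the gradient of this function in the steady state, and let $Z_k^*$ be the steady-state type vector before operation $k$. We define
\begin{equation}
\sigma^2=\Var_{\mu_{\ew}}\phi_0+\sum_{k=1}^{2\Is}\mathcal V(Z_k^*,\phi_k)\,.
\label{eq:sigma}
\end{equation}
This is a finite computation from $x^*$, in the spirit of covariance evolution~\cite{Amra09}.

\begin{lemma}
\label{lem:variance}
In the setting of Theorem~\ref{thm:bec}, for $n\ge4m$, w.o.p., $N\Var[\psi X_{n+1}\mid\F_n]=\sigma^2+O(\Delta_n)$. Moreover, $\sigma^2\ge\ew(1-\ew)$.
\end{lemma}

\begin{IEEEproof}
The left side is bounded by Lemma~\ref{lem:forecast}, so we may assume that $\Delta_n$ is small. Apply Lemma~\ref{lem:tree} given $\F_{n-4m}$. The nodes counted in $Z$ are fresh, their labels are unrevealed, and they become active only after stage $n-m$. On the tree, they receive independent sequences whose erasure probabilities come from density evolution started at $X_{n-4m}+O(1/N)$. Hence, w.o.p., $Z$ at the end of stage $n$ is within $O(\Delta_n)$ of its steady-state value.

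Condition on such an outcome of $\F_n$. Let $\xi_k$ be the deviation of the $k$th subsequent operation from its mean map. Given the past, it is sub-Gaussian on the scale $N^{-1/2}$ and has mean $O(1/N)$. Outside an event of exponentially small probability, Taylor's formula gives
\[
\psi\hat x_{n+3m+1}=\text{const}+\sum_k\big(\phi_k+O(\Delta_n)\big)\cdot\xi_k+O\Big(\sum_k|\xi_k|^2\Big)\,.
\]
The sums run over the boundedly many operations up to stage $n+3m+1$, and the constant and the coefficients are $\F_n$-measurable. Taking the conditional expectation given $\F_{n+1}$ removes the terms with $k>2\Is$, up to $O(1/N)$. The remaining terms are martingale differences up to $O(1/N)$, so their variances add. These are given by the label law for $k=0$ and by~\eqref{eq:V} otherwise. This proves the first claim.

For the second, compare with part 3 of Lemma~\ref{lem:forecast} at $\e=\ew$, letting first $N$ and then $n$ grow. On the BEC, $1/\mathcal I=\ew(1-\ew)$.
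\end{IEEEproof}

\section{Finite-Length Scaling: The Race Between the Wave and the Window}
\label{sec:race}

We prove~\eqref{eq:main} and~\eqref{eq:general} together. Throughout, $N$ is large and $|a|\le R$, so that $|\delta|\le\omega$. Only the first $2\mathrm{e}^R$ stages are considered. Put $K=R^3$ and $\chi=\kappa^{1/4}$. The choice of $\gamma$ ensures that
\begin{equation}
R^{3r+3}\chi\to0\,.
\label{eq:gamma}
\end{equation}

\subsection{Reduction to One Coordinate}

Let $J(u)$ be the Jacobian of $\Phi_{\e(u)}$ at $x(u)$. Let $\psi(u)$ be its left eigenvector for the eigenvalue near $1$, normalized by $\psi(u)x'(u)=1$. For $x$ near $x^*$, the equation $\psi(u)(x-x(u))=0$ has a smooth solution $u=U(x)$, and $\nabla U(x(u))=\psi(u)$. Write $x=x(u)+w$ with $u=U(x)$, and set $\delta_u=\e(u)-\e$. Then
\[
\Phi_\e(x)=x(u)+J(u)w-\delta_u\,\partial_\e\Phi_{\e(u)}(x(u))+O(|w|^2+\delta_u^2)\,.
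\]
Since $\psi(u)J(u)w=0$,
\begin{equation}
U(\Phi_\e(x))=u-\delta_u(1+O(u))+O(|w|^2+\delta_u^2)\,,\qquad \delta_u=\delta-bu^r+O(|u|^{r+1})\,.
\label{eq:normal}
\end{equation}

Choose a norm in which $J$ strictly contracts the kernel of $\psi$. By continuity, $J(u)$ contracts the kernel of $\psi(u)$ for small $u$. So there are $\vartheta<1$ and $C_0$ such that, near $x^*$, the coordinates $(u',w')$ of $\Phi_\e(x)+\xi$ satisfy
\begin{equation}
|u'-u|\le C_0(u^r+|w|^2+|\delta|+|\xi|)\,,\qquad |w'|\le\vartheta|w|+C_0(u^r+|\delta|+|\xi|)\,.
\label{eq:contract}
\end{equation}
Let $C_1=8C_0/(1-\vartheta)$, and for a small constant $u_0$ define the tube
\[
\mathcal T_\omega=\{x:\ |u|\le u_0,\ |w|\le C_1(u^r+\omega)\}\,.
\]
Suppose that $x\in\mathcal T_\omega$ and $|\delta|,|\xi|\le\omega$. Then $|w'|\le\frac14(1+3\vartheta)C_1(u^r+\omega)$, while $(u')^r+\omega=(1+O(u_0))(u^r+\omega)$. For small $u_0$, the tube can therefore be left only through its ends $|u|=u_0$. The same holds with $\omega$ replaced by $0$.

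We also take $u_0$ so small that $\rho_\e$ is bounded away from $\theta$ from below on the tube, and that (F4) applies to its states with $u\ge u_0/2$. Both are possible uniformly for $\omega\le u_0^r$.

Density evolution at $\ew$ enters $\mathcal T_0$ and stays there. Otherwise $u_n^r<|w_n|/C_1$ for all large $n$, and~\eqref{eq:contract} would make $w_n$, and then $u_n$, decay exponentially, contrary to (F3). Inside $\mathcal T_0$, we have $u_n\ne0$ by (F3) and $u_{n+1}-u_n\ge bu_n^r/2$ by~\eqref{eq:normal}. Since $u_n\to0$, it follows that $u_n<0$, and after one more step the orbit is in the interior of $\mathcal T_0$.

By part 2 of Lemma~\ref{lem:forecast}, there is thus a fixed $n_0$ such that the following holds w.o.p. The point $X_{n_0}$ lies in $\mathcal T_\omega$, its coordinate $U(X_{n_0})$ is within $O(\omega)$ of a constant in $(-u_0/2,0)$, and no failure occurs before position $n_0+3m$.

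From $n_0$ on, we condition each transition on $|X_{n+1}-\Phi_\e(X_n)|\le\omega$. We also stop the process if a variance estimate of Lemma~\ref{lem:forecast} or~\ref{lem:variance} fails. The modified process can be coupled to agree with the original one w.o.p., and its conditional moments differ by less than any power of $N$. It stays in the tube until $|U(X_n)|$ exceeds $u_0$.

Put $y_n=U(X_n)/\kappa$, and write
\[
y_{n+1}-y_n=h\beta_n+M_{n+1}-M_n\,,
\]
where $\beta_n$ is $\F_n$-measurable and $M$ is a martingale. Let $h\nu_n$ be the conditional variance of $M_{n+1}-M_n$. By~\eqref{eq:scales}, $h=\sigma^2/(N\kappa^2)$. Lemma~\ref{lem:forecast} and~\eqref{eq:normal} give, in the tube,
\begin{align}
\beta_n&=y_n^r-a+O\big(\kappa|y_n|(y_n^r+R)+R^2\kappa\big)\,,\label{eq:drift}\\
|M_{n+1}-M_n|&\le CR\sqrt h\,,\label{eq:incr}\\
\nu_n&=\sigma^{-2}N\Var[\psi X_{n+1}\mid\F_n]+O(\Delta_n)\,.\label{eq:nu}
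\end{align}

\subsection{Far From the Fold}

For small $u_0$,~\eqref{eq:drift} gives $y_n^r/2\le\beta_n\le2y_n^r$ whenever $|y_n|\ge K/2$. Also, every step has size at most $\max\{|y_n|,K\}/100$. By~\eqref{eq:incr} and Azuma's inequality, w.o.p., $M$ oscillates by at most $K/100$ over any $1/h$ consecutive stages.

On this event, suppose that $|y_n|=A\ge K$. The drift on $[y_n-A/4,y_n+A/4]$ is at least $(3A/4)^r/2$, and the noise is at most $A/100$. The process therefore leaves this interval through its right end, within $CA^{1-r}/h$ stages.

Let $n_1$ and $n_2$ be the first stages after $n_0$ with $y_n\ge-3K$ and $y_n\ge2K$, respectively. Applying the last observation repeatedly and summing a geometric series, we obtain
\begin{equation}
hn_1\le C/K\,,\qquad y_{n_1}\le-2K\,,\qquad -4K\le y_n\le3K\quad\text{for }n_1\le n\le n_2\,.
\label{eq:outer}
\end{equation}
In the same way, $U(X_n)$ reaches $[u_0/2,u_0]$ within $C/(Kh)$ stages after $n_2$.

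At that moment, $X_n$ belongs to a fixed compact set of states to which (F4) applies. By compactness and continuity, the orbit of $X_n$ under $\Phi_{\ew}$ exceeds the target by a fixed margin within a bounded number of steps. The process follows this orbit up to $O(\omega)$. Before $n_2$, on the other hand, it lies in the tube, where the residual is below the target. Part 2 of Lemma~\ref{lem:forecast} now gives, w.o.p.,
\begin{equation}
n_2\le T\le n_2+\frac{C}{Kh}\,.
\label{eq:Tn2}
\end{equation}

\subsection{Near the Fold}

The bound on the step size shows that $n_1\to\infty$ and that $\Delta_n=O(K\kappa)$ for $n_1\le n<n_2$. By~\eqref{eq:nu} and Lemma~\ref{lem:forecast}, there is a constant $D_0\ge1$ such that $\nu_n$ is within $O(K\kappa)$ of the interval $[1/D_0,D_0]$. \emph{On the BEC, Lemma~\ref{lem:variance} allows $D_0=1$.} Let $\tilde\nu_n$ be the point of this interval closest to $\nu_n$, and let $g_n=(y_n^r-a)/\tilde\nu_n$.

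\subsubsection{Embedding in a Wiener process}
We use Skorokhod's construction~\cite{Hall80}. A centered law on $[-c,c]$ is the law of a Wiener process at its exit from an independent random subinterval of $[-c,c]$, and the mean exit time is the variance of the law. Apply this successively to the conditional law of each increment of $M$, and then draw the rest of the transition given the increment. We obtain a Wiener process $B$ and times $0=t_{n_1}\le t_{n_1+1}\le\cdots$ with $M_n-M_{n_1}=B_{t_n}$.

Given the past, $t_{n+1}-t_n$ has mean $h\nu_n$ and an exponential tail on the scale $CR^2h$. Also, $B$ moves by at most $CR\sqrt h$ on $[t_n,t_{n+1}]$. Apply Bernstein's inequality to the martingale differences $t_{k+1}-t_k-h\nu_k$, with weights $1$ or $g_k=O(K^r)$. W.o.p., all their sums over at most $2D_0/h$ consecutive stages are $O(K^rR^3\sqrt h)$. Together with~\eqref{eq:gamma} and~\eqref{eq:drift}, this gives, for all such ranges of stages in $[n_1,n_2)$,
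\begin{equation}
\Big|\sum_k(t_{k+1}-t_k-h\tilde\nu_k)\Big|+\Big|\sum_k\big(g_k(t_{k+1}-t_k)-h\beta_k\big)\Big|\le\chi\,.
\label{eq:bernstein}
\end{equation}
In particular, for $n_1\le n\le n_2$ and $s=h(n-n_1)$,
\begin{equation}
s/D_0-\chi(1+s)\le t_n\le D_0s+\chi(1+s)\,.
\label{eq:clock}
\end{equation}
Set $y(t)=y_n$ and $g(t)=g_n$ on $[t_n,t_{n+1})$. By~\eqref{eq:bernstein}, for $0\le t\le t'\le\min\{t+1,t_{n_2}\}$,
\begin{equation}
y(t')-y(t)=\int_t^{t'}g(s)\,\der s+B_{t'}-B_t+O(\chi)\,.
\label{eq:approx}
\end{equation}

\subsubsection{Comparison with two diffusions}
The errors in~\eqref{eq:approx} cannot be summed over an exponentially long time. We absorb them into a small change of the drift instead. Note that $g_-(y(t))\le g(t)\le g_+(y(t))$, where
\[
g_+(y)=D_0y^r-\min\{D_0a,a/D_0\}\,,\qquad g_-(y)=y^r/D_0-\max\{D_0a,a/D_0\}\,.
\]
Let $\eta'=\eta/D_0$, extend $B$ independently to negative times, and let
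\[
\der Y^\pm=\big(g_\pm(Y^\pm)\pm\eta'\big)\der t+\der B\,.
\]
We set $Y^\pm=+\infty$ after explosion. W.o.p., $B$ oscillates by at most $K/100$ on every unit interval in the relevant range. The argument of the previous subsection then applies to $Y^+$. Within a time $t_*=O(1/K)$, it passes from $-\infty$ to $-K$, after which it stays above $-2K$. From any point above $K$, it explodes within a time $t_*$.

Start $Y^+$ from $-\infty$ at time $-t_*$, and $Y^-$ from $-\infty$ at time $0$. Cut the positive time axis into intervals of length $K^{-r}$. We claim that
\begin{equation}
Y^-_t\le y(t)\le Y^+_t
\label{eq:sandwich}
\end{equation}
at every endpoint $t\le t_{n_2}$. This holds at $t=0$ by~\eqref{eq:outer}.

Solutions of the same equation driven by the same $B$ do not cross. For the induction step it thus suffices to consider the solution $\tilde Y$ of the equation for $Y^+$ that starts from $y(t)$ at the beginning of an interval. Let $\Gamma$ be the integral of the positive function $g_+(y(\cdot))-g(\cdot)+\eta'$ over the interval. Then $\eta'K^{-r}\le\Gamma\le C$, so $\chi=o(\Gamma)$ by~\eqref{eq:gamma}.

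The Lipschitz constant of $g_+$ on $[-5K,5K]$, multiplied by the length of the interval, is $O(1/K)$. By~\eqref{eq:approx}, $|\tilde Y-y|\le3\Gamma$ as long as $\tilde Y$ remains in $[-5K,5K]$, and by~\eqref{eq:outer} it therefore remains there. At the end of the interval,
\[
\tilde Y-y\ge\Gamma-O(\chi)-O(\Gamma/K)>0\,.
\]
The argument for $Y^-$ is symmetric, and it also shows that $Y^-$ does not explode during the interval. This proves~\eqref{eq:sandwich}.

\subsubsection{Proof of Theorems~\ref{thm:bec} and~\ref{thm:general}}
Let $\zeta^\pm$ be the time from the start of $Y^\pm$ to its explosion.

If $T<L$, then $n_2<L$ by~\eqref{eq:Tn2}. At the last endpoint before $t_{n_2}$, we have $y(t)\ge K$ by~\eqref{eq:approx}, and so $Y_t^+\ge K$. With~\eqref{eq:clock}, this gives
\[
\zeta^+\le t_{n_2}+2t_*\le D_0\lambda+\chi(1+\lambda)+C/K\,.
\]
If $T\ge L$, then $\min\{n_2,L\}\ge L-C/(Kh)$ by~\eqref{eq:Tn2}. From~\eqref{eq:outer},~\eqref{eq:clock}, and~\eqref{eq:sandwich},
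\[
\zeta^->\lambda/D_0-\chi(1+\lambda)-C/K\,.
\]
(If $L<n_1$, the right side is negative.) Both implications hold w.o.p., hence outside an event of probability at most $\mathrm{e}^{-R}$. The quantities $\chi$ and $1/K$ are $o(\eta)$.

On the BEC, $D_0=1$, so $\zeta^\pm$ is distributed as $\zeta_{a\mp\eta}$. This proves~\eqref{eq:main}. In general, Brownian scaling shows that the explosion time for the drift $cy^r-a'$ is distributed as $c^{-2/(r+1)}\zeta_{a''}$ with $a''=a'c^{-1/(r+1)}$. Taking $c=D_0^{\pm1}$ gives~\eqref{eq:general} with $D=2D_0^2$.\hfill\IEEEQED

\subsection{The Waterfall and the Failure Rate}

It remains to prove Corollary~\ref{cor}. By Girsanov's theorem, $|F_r(a,\lambda)-F_r(a',\lambda)|\le|a-a'|\sqrt\lambda$. The time $\zeta_a$ contains the passage time from $0$ to $1$ as an independent summand. That passage time has no atoms, by Girsanov's theorem on bounded intervals. So $F_r$ is continuous, and~\eqref{eq:main} gives the limit in part 1. As $a\to-\infty$, we have $\E\zeta_a\to0$ by~\eqref{eq:mean} and dominated convergence, so $F_r(a,\lambda)\to1$.

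Now let $a\to\infty$, and write $\bar\zeta=\E\zeta_a$. By Laplace's method, the integral~\eqref{eq:mean} concentrates at $(y,z)=(-a^{1/r},a^{1/r})$, and
\begin{equation}
\bar\zeta\sim\frac{2\pi}{r\,a^{1-1/r}}\exp\left(\frac{4r}{r+1}a^{1+1/r}\right)=\frac h\Lambda\,.
\label{eq:kramers}
\end{equation}
The ratio $\zeta_a/\bar\zeta$ tends in law to a unit exponential variable. For $r=2$ this is~\cite[Th.~3.3]{Alle14}. The following argument covers all $r$.

Let $\bar\zeta(x)\le\bar\zeta$ be the mean explosion time from $x$. It is the integral~\eqref{eq:mean} restricted to $z>x$. Likewise, the mean time that $Y$ spends above $0$ is the integral restricted to $y>0$. Hence $\bar\zeta(x)=(1-o(1))\bar\zeta$ uniformly for $x\le0$, and the mean time above $0$ is $o(\bar\zeta)$. Put
\[
G(t)=\E(\zeta_a-t)^+/\bar\zeta=\E[\bar\zeta(Y_t);\zeta_a>t]/\bar\zeta\,.
\]
Then $-\bar\zeta G'(t)=\Pr\{\zeta_a>t\}$, and this exceeds $G(t)$ by a nonnegative function whose integral is $o(\bar\zeta)$. Solving this linear equation gives $G(\bar\zeta t)\to\mathrm{e}^{-t}$. Since $G$ is convex, the derivatives converge as well, that is, $\Pr\{\zeta_a>\bar\zeta t\}\to\mathrm{e}^{-t}$. In particular $F_r(a,\lambda)\to0$, which completes part 1.

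If $a\le\sqrt R$, then $\eta a^{1/r}\to0$, so replacing $a$ by $a\pm\eta$ changes~\eqref{eq:kramers} by a factor $1+o(1)$. Moreover, $t/\Lambda\le\mathrm{e}^R$ for fixed $t$ and large $N$. By~\eqref{eq:main}, $\Lambda T$ tends in law to a unit exponential variable. The limit is continuous, so the distribution functions converge uniformly. This is part 2. The same facts about $\zeta_a$, inserted in~\eqref{eq:general}, give the last two statements.\hfill\IEEEQED

\section{Conclusion and Discussion}

Under the assumptions of Theorem~\ref{thm:bec}, the race between the wave and the window has an exact asymptotic description on the BEC. The lag of the wave is the only slow variable, its drift is given by the curve of fixed points of density evolution, and its noise level is~\eqref{eq:sigma}. Once $\Iin\ge W\Is$, further iterations on the first window do not change the law.

In the model of~\cite{Soko22}, the wave has a constant mean drift between a reflecting and an absorbing barrier. This is formally the case $r=\infty$ of~\eqref{eq:sde}. Theorem~\ref{thm:bec} shows that $r$ is finite for a fixed window, so the dependence of the drift on the lag eventually determines the scaling. We expect this dependence to be weak for large $W$, in which case the law proved here would set in only at large $N$. Our constants are not uniform in $W$, and we have not compared the law with simulations.

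Two further points remain open on the BEC. First, $r>2$ requires the additional equation $\e''(0)=0$. We expect that it fails for ordinary parameters, and this can be decided by a finite computation, but we have not determined $r$ for any particular decoder. Second, by~\eqref{eq:ew}, every fixed point at $\ew$ that leaves $\bar p_j$ below $\pu$ disappears when $\e$ increases. So $\rho^+$ belongs to a fixed point at which the wave has been lost, unless a second fixed point disappears at exactly the same erasure probability. We have not excluded this coincidence. If it occurs, Theorem~\ref{thm:bec} describes the passage through the first fold.

For other channels, the fold is a hypothesis, and we have determined the exponents but not the constants. The only missing ingredient for $D_0=1$ is Lemma~\ref{lem:variance}. Its proof uses the fact that on the BEC the law of a message sequence is determined by its marginals. For a general quantized decoder, one would have to control the correlations between the messages of different iterations.

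\begin{thebibliography}{99}

\bibitem{Lent10}
M.~Lentmaier, A.~Sridharan, D.~J. Costello, and K.~S. Zigangirov, ``Iterative decoding threshold analysis for LDPC convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~10, pp. 5274--5289, 2010.

\bibitem{Kude11}
S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp. 803--834, 2011.

\bibitem{Iyen13}
A.~R. Iyengar, P.~H. Siegel, R.~L. Urbanke, and J.~K. Wolf, ``Windowed decoding of spatially coupled codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, pp. 2277--2292, 2013.

\bibitem{Soko22}
R.~Sokolovskii, A.~Graell i Amat, and F.~Br\"annstr\"om, ``Finite-length scaling of SC-LDPC codes with a limited number of decoding iterations,'' arXiv:2203.08880, 2022.

\bibitem{Klai18}
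K.~Klaiber, S.~Cammerer, L.~Schmalen, and S.~ten Brink, ``Avoiding burst-like error patterns in windowed decoding of spatially coupled LDPC codes,'' arXiv:1810.01137, 2018.

\bibitem{Amra09}
A.~Amraoui, A.~Montanari, T.~Richardson, and R.~Urbanke, ``Finite-length scaling for iteratively decoded LDPC ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, pp. 473--498, 2009.

\bibitem{Demb08}
A.~Dembo and A.~Montanari, ``Finite size scaling for the core of large random hypergraphs,'' \emph{Ann. Appl. Probab.}, vol.~18, no.~5, pp. 1993--2040, 2008.

\bibitem{Olmo15}
P.~M. Olmos and R.~L. Urbanke, ``A scaling law to predict the finite-length performance of spatially-coupled LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, pp. 3164--3184, 2015.

\bibitem{Soko20}
R.~Sokolovskii, A.~Graell i Amat, and F.~Br\"annstr\"om, ``Finite-length scaling of spatially coupled LDPC codes under window decoding over the BEC,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~10, pp. 5988--5998, 2020.

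\bibitem{Qiu26}
M.~Qiu, X.~Wu, P.~Kang, L.~Yang, and J.~Yuan, ``Recent advances in spatially coupled codes: Overview and outlook,'' arXiv:2605.11542, 2026.

\bibitem{Peng25}
Q.~Peng, D.~Chang, G.~Wang, and G.~Yan, ``On the convergence speed of spatially coupled LDPC ensembles under window decoding,'' arXiv:2507.06635, 2025.

\bibitem{Luby01}
M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp. 569--584, 2001.

\bibitem{Baya11}
M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp. 764--785, 2011.

\bibitem{Rich01}
T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp. 599--618, 2001.

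\bibitem{Foxa21}
E.~Foxall, ``Limit processes and bifurcation theory of quasi-diffusive perturbations,'' arXiv:2101.08777, 2021.

\bibitem{Assa10}
M.~Assaf and B.~Meerson, ``Extinction of metastable stochastic populations,'' \emph{Phys. Rev. E}, vol.~81, 021116, 2010.

\bibitem{McKe94}
H.~P. McKean, ``A limit law for the ground state of Hill's equation,'' \emph{J. Stat. Phys.}, vol.~74, pp. 1227--1232, 1994.

\bibitem{Alle14}
R.~Allez and L.~Dumaz, ``Tracy-Widom at high temperature,'' arXiv:1312.1283, 2013.

\bibitem{Hall80}
P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. New York, NY, USA: Academic Press, 1980.

\end{thebibliography}
\end{document}
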